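# A SHORT PROOF OF STABILITY IN DISTRIBUTION AND WEAK STABILITY FOR ADAPTIVE FILTERS WITH BOUNDED MIXING SIGNALS AND MODEL MISMATCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns constant stepsize adaptive filtering under model mismatch. The signals and the mismatch are bounded, jointly stationary, and $\phi$-mixing with summable square roots of the mixing coefficients. The regressor has a positive definite second moment matrix. Fitzpatrick, Yin, and Wang showed that, for small stepsizes and large times, the finite dimensional distributions of the scaled errors approach those of a stationary Ornstein–Uhlenbeck process. We give a short, self-contained proof. A single scalar inequality bounds the errors and, at the same time, reduces them to a weighted sum of the noise. The same inequality yields their mean square bound and their recurrence theorem.

**Key words.** adaptive filtering, model mismatch, mixing, recurrence, stability in distribution

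**AMS subject classifications.** 93E11, 93E15, 60F05, 62L20

## 1. Introduction.

An adaptive filter fits a linear model to data that are seldom exactly linear. The mismatch moves the point around which the estimates settle, and it adds to their fluctuation. How large is this fluctuation? Do the estimates keep returning to a neighborhood of the displaced point? What is their distribution in the long run?

For bounded, stationary, $\phi$-mixing signals and a small constant stepsize $\varepsilon$, Fitzpatrick, Yin, and Wang [5] answered these questions. Their development culminates in stability in distribution [5, Theorem 5.7], which we take as their main theorem. Along the way they obtain a mean square error of order $\varepsilon$ and finite mean return times [5, Theorems 4.2 and 4.4]. We prove all three results under condition (A) below. Remark 2.1 matches this condition with the hypotheses of [5], and Remark 5.2 corrects two slips in the printed statement of the main theorem.

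Our proof subtracts from the algorithm the recursion that has the same additive noise but the averaged coefficient matrix. The additive noise cancels exactly. Over a short block of iterations, the difference is contracted by a deterministic matrix and disturbed by a term that is small relative to the iterate. The iterate is the difference plus a quantity of bounded variance, so the contraction absorbs the disturbance. No prior bound on the iterates is needed, and the estimate holds on the whole time axis. What remains is a scalar central limit theorem, which we also prove. The argument needs no perturbed Lyapunov function, Poisson equation, stability theorem for random matrix products, or weak convergence in path space.

Section 2 gives the setting and discusses earlier proofs. Section 3 contains the comparison estimate and the central limit theorem. Weak stability is deduced in section 4 and stability in distribution in section 5. Section 6 closes with remarks on scope.

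## 2. Preliminary considerations.

**2.1. The problem structure.** The observations and the algorithm are

$$y_n=\varphi_n'\theta_*+\widetilde\Delta_n+\zeta_n,\qquad \theta_{n+1}=\theta_n+\varepsilon\varphi_n(y_n-\varphi_n'\theta_n).\tag{2.1}$$

Here $\varphi_n\in\mathbb R^r$ is the regressor, $\zeta_n$ is the noise, and $\widetilde\Delta_n$ is the mismatch. The initial value $\theta_0$ does not depend on $\varepsilon$. It is nonrandom or, more generally, square integrable and independent of the signals. Put

$$A_n=\varphi_n\varphi_n',\qquad \Delta_n=\varphi_n\widetilde\Delta_n,\qquad Z_n=(A_n,\varphi_n\zeta_n,\Delta_n).$$

For $k\ge1$, the $\phi$-mixing coefficient $\psi_k$ is the supremum of $|P(H\mid G)-P(H)|$ over all $n$, all $G\in\sigma(Z_j:j\le n)$ with $P(G)>0$, and all $H\in\sigma(Z_j:j\ge n+k)$. Set $\psi_0=1$.

**(A)** The sequence $\{Z_n\}$ is bounded and stationary, $R=EA_n$ is positive definite, $E\varphi_n\zeta_n=0$, and $\sum_k\psi_k^{1/2}<\infty$.

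Define

$$\theta_b=\theta_*+R^{-1}E\Delta_0,\qquad \widetilde\theta_n=\theta_n-\theta_b,\qquad X_n=\widetilde\theta_n/\sqrt\varepsilon .$$

Then (2.1) becomes

$$X_{n+1}=(I-\varepsilon A_n)X_n+\sqrt\varepsilon\,\pi_n,\qquad \pi_n=\varphi_n\zeta_n+A_n(\theta_*-\theta_b)+\Delta_n .\tag{2.2}$$

Both $\pi_n$ and $B_n=R-A_n$ are bounded functions of $Z_n$ with mean zero.

*Remark* 2.1. Condition (A) spells out (A1)–(A2) of [5] as they are used there. Boundedness is imposed in the text after (A1) and recalled in section 6.1 of that paper. The limit in (A2) is $f(\theta_*)=E\Delta_0$, so our $\theta_b$ and $\pi_n$ are those of [5, (3.4)–(3.5)].

Joint mixing, with the mismatch included, is used after [5, (3.5)] to define the limit diffusion. It cannot simply be omitted. Take $r=1$, $\zeta_n=0$, and $\widetilde\Delta_n=1$, and let $\varphi_n$ be the sign of a centered stationary Gaussian sequence with correlations $(1+|k|)^{-1/2}$. Then $A_n$ and $\varphi_n\zeta_n$ are constant and $\Delta_n$ averages to zero, but the series (2.5) for the diffusion matrix diverges.

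Throughout, $|\cdot|$ is the Euclidean or operator norm, $\lambda$ is the least eigenvalue of $R$, and $Q=I-\varepsilon R$. The letter $K$ denotes constants independent of $\varepsilon$ and of all time indices. We take $\varepsilon\le1$ so small that $\varepsilon|A_n|\le1$. Then

$$|I-\varepsilon A_n|\le1,\qquad |Q|=1-\lambda\varepsilon\le e^{-\lambda\varepsilon}.\tag{2.3}$$

Let $E_n$ denote conditional expectation given $\mathcal F_n=\sigma(\theta_0,Z_j:j<n)$. Note that $X_n$ is $\mathcal F_n$-measurable. If $\xi$ is a bounded function of $\{Z_j:j\ge n+k\}$, then

$$|E_{n+1}\xi-E\xi|\le K\psi_k\|\xi\|_\infty\quad\text{w.p.1}.\tag{2.4}$$

For indicators this is the definition of $\psi_k$. The general case follows by integrating over the level sets of each real component.

**LEMMA 2.2.** *Assume* (A). *Let $\{\xi_j\}$ be $\{\pi_j\}$ or $\{B_j\}$. Let $M_j$ be nonrandom $r\times r$ matrices or row vectors, finitely many of them nonzero. Then*

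$$E_n\Big|\sum_{j\ge n}M_j\xi_j\Big|^2\le K\sum_{j\ge n}|M_j|^2 .$$

*Proof.* Bound the norm by the Frobenius norm and expand the square. For $n\le i\le j$, conditioning on $\mathcal F_{i+1}$ and using (2.4) gives

$$|E_n\langle M_i\xi_i,M_j\xi_j\rangle|\le K\psi_{j-i}|M_i||M_j|\le K\psi_{j-i}(|M_i|^2+|M_j|^2).$$

Sum over $i$ and $j$, using $\sum_k\psi_k<\infty$. □

Likewise, the matrices $\Gamma_{i-j}=E\pi_i\pi_j'$ satisfy $|\Gamma_l|\le K\psi_{|l|}$. Hence

$$\widehat\Sigma=\sum_{l\in\mathbb Z}\Gamma_l=\lim_{n\to\infty}\frac1n\operatorname{Cov}(\pi_0+\dots+\pi_{n-1})\tag{2.5}$$

exists and is nonnegative definite. It is the diffusion matrix of [5], and it may be singular.

**2.2. A brief review of existing proofs.** The proof in [5] follows the weak convergence approach of [8, 9, 10] and has four stages:

1. Tightness is obtained from a Lyapunov function with three perturbations.
2. A diffusion limit is identified through a functional central limit theorem and martingale averaging.
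3. The diffusion is shown to be ergodic, uniformly over tight sets of initial data.
4. A subsequence argument interchanges the limits in time and stepsize.

Comparison with the averaged recursion is an established idea. It appears in Guo and Ljung [7] and is the first step of the expansion of Aguech, Moulines, and Priouret [1]; see also [4]. That approach requires, as a separate input, exponential stability of the products of the random matrices $I-\varepsilon A_n$.

Freezing the iterate over a short window comes from averaging theory [13]. Srikant and Ying [14] use it for Markov data, as does Mitra [11], whose short induction also feeds a moment bound back into itself. The mean square bound in [11] has order $\varepsilon$ times a mixing time of order $\log(1/\varepsilon)$, so it does not give tightness of $X_n$.

Recent work gives rates of Gaussian approximation for independent or Markov data. Additive noise is treated by Wang et al. [15] and by Seo [12], whose proof uses two Poisson equations, a Lindeberg expansion, and a coupling. The closest recent result is that of Zhang and Xie [16]. They allow multiplicative Markov noise and obtain a Wasserstein error of order $\sqrt\varepsilon$ by successive reductions, the first of which is again to the averaged recursion. We obtain no such rate, but condition (A) requires neither Markov structure nor geometric mixing.

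Lemma 3.2 below is a classical type of result (cf. [3, section 20]), proved by Bernstein's blocking method [2]. Theorem 4.2 uses Foster's drift argument [6]. Our contribution is the proof of Theorem 3.1, in which stability and comparison are a single step, and the resulting short route to the theorems of [5].

## 3. Comparison and asymptotic normality.

Fix a starting time $N\ge0$ and define

$$Y_n=\sqrt\varepsilon\sum_{j=N}^{n-1}Q^{\,n-1-j}\pi_j,\qquad n\ge N.\tag{3.1}$$

Thus $Y_N=0$ and $Y_{n+1}=QY_n+\sqrt\varepsilon\,\pi_n$. Write $\|\xi\|=(E_N|\xi|^2)^{1/2}$. By Lemma 2.2 and (2.3),

$$\|Y_n\|^2\le K\varepsilon\sum_{k\ge0}(1-\lambda\varepsilon)^{2k}\le K.\tag{3.2}$$

**THEOREM 3.1.** *Under* (A), *there is an $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $n\ge N\ge0$,*

$$\|X_n-Y_n\|\le 2e^{-\lambda\varepsilon(n-N)/2}|X_N|+K\varepsilon^{1/6}\quad\text{w.p.1}.\tag{3.3}$$

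*Proof.* Let $\delta=\varepsilon^{1/6}$, $m=\lceil\varepsilon^{-1/3}\rceil$, and $h=m\varepsilon$. Then $h\le m\sqrt\varepsilon\le2\delta$ and $m^{-1/2}\le\delta$. By (2.2) and (2.3), for $n\le j\le n+m$,

$$|X_j|\le|X_n|+K\delta,\qquad |X_j-X_n|\le K\delta(1+|X_n|).\tag{3.4}$$

The difference $D_n=X_n-Y_n$ satisfies $D_{n+1}=QD_n+\varepsilon B_nX_n$, so

$$D_{n+m}=Q^mD_n+\varepsilon\sum_{j=n}^{n+m-1}Q^{\,n+m-1-j}B_jX_j .$$

In the sum, replace $X_j$ by $X_n$ and each power of $Q$ by $I$. Since $|Q^k-I|\le k\varepsilon|R|\le K\delta$ for $k\le m$, (3.4) gives

$$|D_{n+m}|\le e^{-\lambda h}|D_n|+\varepsilon\Big|\sum_{j=n}^{n+m-1}B_j\Big|\,|X_n|+Kh\delta(1+|X_n|).$$

Condition on $\mathcal F_n$ and apply Lemma 2.2. This shows that the middle term has norm at most $K\varepsilon\sqrt m\,\|X_n\|\le Kh\delta\|X_n\|$. By (3.2), $\|X_n\|\le\|D_n\|+K$. Therefore, for small $\varepsilon$,

$$\|D_{n+m}\|\le(e^{-\lambda h}+Kh\delta)\|D_n\|+Kh\delta\le\Big(1-\frac{\lambda h}2\Big)\|D_n\|+Kh\delta .\tag{3.5}$$

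For $N\le n<N+m$, (3.1) and (3.4) give $|D_n|\le|X_N|+K\delta$. Iterating (3.5) from these indices and summing the geometric series, we obtain

$$\|D_n\|\le(1-\lambda h/2)^{\lfloor (n-N)/m\rfloor}|X_N|+K\delta,\qquad n\ge N.$$

This implies (3.3) once $\lambda h\le1$. □

The weights in (3.1) are nonrandom, so the following scalar lemma will suffice to find the limit distribution of $Y_n$.

**LEMMA 3.2.** *Assume* (A). *For each $\varepsilon$, let $W=\sqrt\varepsilon\sum_j c_j'\pi_j$ be a finite sum with nonrandom $c_j=c_j(\varepsilon)\in\mathbb R^r$. Suppose that $\sup_j|c_j|\le K$ and $\varepsilon\sum_j|c_j|\le K$. Then*

$$Ee^{iW}-\exp\big(-\tfrac12EW^2\big)\to0\quad\text{as }\varepsilon\to0 .$$

*Proof.* We have $\varepsilon\sum_j|c_j|^2\le K$. By Lemma 2.2, $W$ and all its subsums have second moments at most $K$.

Divide the integers periodically into blocks of length $p=\lceil\varepsilon^{-2/5}\rceil$ separated by gaps of length $q=\lceil\varepsilon^{-3/10}\rceil$. For at least one of the $p+q$ translates of this pattern, the gaps carry at most the fraction $q/(p+q)$ of $\sum_j|c_j|^2$. This fraction tends to zero, so by Lemma 2.2 deleting those gaps changes $W$ by $o(1)$ in $L^2$. We may therefore assume that $c_j=0$ on the gaps.

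Let $\eta_1,\eta_2,\dots$ be the contributions of the successive blocks. Put $W_l=\eta_1+\dots+\eta_l$ and $b_l=\|\eta_l\|_\infty$. The hypotheses and Lemma 2.2 give

$$\max_l b_l\le Kp\sqrt\varepsilon\to0,\qquad \sum_lb_l\le K\varepsilon^{-1/2},\qquad \sum_lE\eta_l^2\le K.\tag{3.6}$$

Condition on the past up to the end of block $l-1$, and apply (2.4) to $e^{i\eta_l}-1$ and to $\eta_l$. Since $E|W_{l-1}|\le K$,

$$|Ee^{iW_l}-Ee^{iW_{l-1}}Ee^{i\eta_l}|\le K\psi_qb_l,\qquad |EW_l^2-EW_{l-1}^2-E\eta_l^2|\le K\psi_qb_l .$$

The $\psi_k$ are nonincreasing, so $q\psi_q^{1/2}\le\sum_k\psi_k^{1/2}\le K$. Thus $\psi_q\sum_lb_l\le K\varepsilon^{3/5-1/2}\to0$, and summing the errors over $l$ yields

$$Ee^{iW}=\prod_lEe^{i\eta_l}+o(1),\qquad EW^2=\sum_lE\eta_l^2+o(1).$$

Finally, $E\eta_l=0$, so Taylor's formula gives $|Ee^{i\eta_l}-\exp(-\frac12E\eta_l^2)|\le b_lE\eta_l^2$ when $b_l\le1$. Hence the product differs from $\exp(-\frac12\sum_lE\eta_l^2)$ by at most $\sum_lb_lE\eta_l^2$, which tends to zero by (3.6). □

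## 4. Weak stability.

Let $V(x)=|x|^2/2$ and $V_n=V(\widetilde\theta_n)$. The first consequence of the comparison contains [5, Theorem 4.2].

**THEOREM 4.1.** *Under* (A), *there is a constant $K_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $n\ge N\ge0$,*

$$E_NV_n\le8e^{-\lambda\varepsilon(n-N)}V_N+K_0\varepsilon .\tag{4.1}$$

*In particular, $EV_n=O(\varepsilon)$ and $E|X_n|^2=O(1)$, uniformly in $n\ge(\lambda\varepsilon)^{-1}\log(1/\varepsilon)$.*

*Proof.* By (3.2) and (3.3), $\|X_n\|\le2e^{-\lambda\varepsilon(n-N)/2}|X_N|+K$. Square this and multiply by $\varepsilon/2$. For the last assertion, take $N=0$. □

We next obtain recurrence, which is not needed for section 5. Fix $\varpi>0$ and $N\ge0$, and let $U=\{x:V(x)\le\varpi\}$. Starting from $\tau_0=N$, define the exit and return times

$$\tau_k^o=\inf\{n\ge\tau_{k-1}:\widetilde\theta_n\notin U\},\qquad \tau_k=\inf\{n\ge\tau_k^o:\widetilde\theta_n\in U\}.$$

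If $\tau_k^o=\infty$, there is no $k$th excursion and we set $\tau_k-\tau_k^o=0$. The next result contains [5, Theorem 4.4 and (4.31)].

**THEOREM 4.2.** *Assume* (A), *and let $\varepsilon\le\min\{\varepsilon_0,\varpi/(4K_0)\}$. For every $k\ge1$, the excursion length $\tau_k-\tau_k^o$ has a geometrically decaying tail. In particular, $E(\tau_k-\tau_k^o)<\infty$.*

*Proof.* Let $L=\lceil4/(\lambda\varepsilon)\rceil$. Since $8e^{-4}<1/4$, (4.1) gives $E_nV_{n+L}\le V_n/2$ on $\{V_n>\varpi\}$. Let $G_i$ be the event that $V_n,V_{n+L},\dots,V_{n+iL}$ all exceed $\varpi$. By induction on $i$,

$$\varpi P(G_i\mid\mathcal F_n)\le E_n[V_{n+iL}\mathbf 1_{G_i}]\le2^{-i}V_n .$$

Integrate over $\{\tau_k^o=n\}$ and sum over $n$ to get

$$P(\tau_k-\tau_k^o>iL)\le2^{-i}\varpi^{-1}E\big[V_{\tau_k^o}\mathbf 1_{\{\tau_k^o<\infty\}}\big].$$

The last expectation is finite. Indeed, $EV_N<\infty$. If $N<\tau_k^o<\infty$, the preceding iterate lies in $U$, so $|\widetilde\theta_{\tau_k^o}|\le\sqrt{2\varpi}+K\varepsilon$ by (2.2) and (2.3). □

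## 5. Stability in distribution.

**5.1. The associated SDE.** The limit equation of [5] is

$$dX=-RX\,dt+\widehat\Sigma^{1/2}dw .\tag{5.1}$$

With $w$ a two-sided standard Brownian motion, it has the stationary solution

$$\overline X(t)=\int_{-\infty}^te^{-R(t-v)}\widehat\Sigma^{1/2}dw(v).$$

This process is centered and Gaussian, with

$$E\overline X(t)\overline X(s)'=e^{-R(t-s)}S\quad(t\ge s),\qquad S=\int_0^\infty e^{-Rv}\widehat\Sigma e^{-Rv}dv .\tag{5.2}$$

Any other solution differs from it by $e^{-Rt}(X(0)-\overline X(0))$, which tends to zero. Hence (5.1) is stable in distribution and $N(0,S)$ is its only invariant law, even when $\widehat\Sigma$ is singular.

**5.2. The recursive algorithm.** As in [5], let $N_\varepsilon\ge0$ be any nonrandom integers for which $\{X_{N_\varepsilon}\}$ is tight as $\varepsilon\to0$. By Theorem 4.1, every choice with $N_\varepsilon\ge(\lambda\varepsilon)^{-1}\log(1/\varepsilon)$ qualifies. Set

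$$X^\varepsilon(t)=X_{N_\varepsilon+\lfloor t/\varepsilon\rfloor},\qquad t\ge0 .$$

**THEOREM 5.1.** *Assume* (A), *let $N_\varepsilon$ be as above, and fix $0\le t_1<\dots<t_d$.*

(a) *For every bounded continuous $F:(\mathbb R^r)^d\to\mathbb R$ and every $\gamma>0$, there are $T<\infty$ and $\varepsilon_1>0$ such that, whenever $t\ge T$ and $\varepsilon\le\varepsilon_1$,*

$$\big|EF(X^\varepsilon(t+t_1),\dots,X^\varepsilon(t+t_d))-EF(\overline X(t_1),\dots,\overline X(t_d))\big|<\gamma .$$

(b) *Along any sequence with $\varepsilon\to0$ and $s_\varepsilon\to\infty$, the vector $(X^\varepsilon(s_\varepsilon+t_a))_{a\le d}$ converges in distribution to $(\overline X(t_a))_{a\le d}$.*

*Proof.* A failure of (a) would produce a sequence violating (b), so it suffices to prove (b). Take $N=N_\varepsilon$ in (3.1) and put $n_a=N+\lfloor(s_\varepsilon+t_a)/\varepsilon\rfloor$. By Theorem 3.1,

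$$E\min\{1,|X_{n_a}-Y_{n_a}|\}\le E\min\{1,\,2e^{-\lambda\varepsilon(n_a-N)/2}|X_N|+K\varepsilon^{1/6}\}\to0,$$

because $X_N$ is tight and $\varepsilon(n_a-N)\to\infty$. We may thus replace $X_{n_a}$ by $Y_{n_a}$.

For $a\ge b$, grouping the terms of the covariance by their lag $l$ gives

$$EY_{n_a}Y_{n_b}'=\sum_{l\in\mathbb Z}\ \varepsilon\sum_kQ^{\,n_a-n_b+k-l}\,\Gamma_l\,Q^k .$$

The inner sum is over $0\le k<n_b-N$ subject to $0\le n_a-n_b+k-l<n_a-N$. The second restriction removes at most $|l|$ values of $k$. Each summand has norm at most $|\Gamma_l|(1-\lambda\varepsilon)^k$, and $Q^j\to e^{-Rv}$ whenever $\varepsilon j\to v$. Dominated convergence, first for the Riemann sum in $k$ and then for the sum in $l$, yields

$$EY_{n_a}Y_{n_b}'\to\sum_{l\in\mathbb Z}\int_0^\infty e^{-R(t_a-t_b+v)}\Gamma_le^{-Rv}dv=e^{-R(t_a-t_b)}S .\tag{5.3}$$

Now fix $u_1,\dots,u_d\in\mathbb R^r$. The sum $W=\sum_au_a'Y_{n_a}$ has the form required in Lemma 3.2, with

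$$c_j=\sum_{a:\,N\le j<n_a}Q^{\,n_a-1-j}u_a,\qquad |c_j|\le\sum_a|u_a|,\qquad \varepsilon\sum_j|c_j|\le\frac1\lambda\sum_a|u_a| .$$

By (5.2) and (5.3), $EW^2$ tends to the variance of the centered Gaussian variable $\sum_au_a'\overline X(t_a)$. Lemma 3.2 then gives

$$Ee^{iW}\to E\exp\Big(i\sum_au_a'\overline X(t_a)\Big).$$

Lévy's continuity theorem completes the proof. □

*Remark* 5.2. Taking $F(x_1,\dots,x_d)=\prod_a\rho_a(x_a)$ gives [5, Theorem 5.7]. The statement printed there has two slips, neither of which occurs in [5, (5.7) and Lemma 5.6], on which its proof rests. To see that both must be corrected, let $r=1$ and $S>0$.

First, the limit in [5, (5.6)] is printed as a product of expectations instead of the expectation of the product. But $E\sin\overline X(t)=0$, whereas

$$E[\sin\overline X(0)\sin\overline X(t)]=e^{-S}\sinh(Se^{-Rt})>0.$$

Second, the test functions are printed as belonging to $C(\mathbb R^r)$ instead of $C_b(\mathbb R^r)$. For $\rho(x)=e^{x^4}$, the limiting expectation is infinite.

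## 6. Further remarks.

Mixing enters Theorem 3.1 only through the conditional second moment bound of Lemma 2.2. Consequently Theorems 3.1, 4.1, and 4.2 remain true when the rate in (A) is weakened to $\sum_k\psi_k<\infty$. The stronger rate is used once, to separate the blocks in Lemma 3.2.

The block length in Theorem 3.1 balances the freezing error $m\sqrt\varepsilon$ against the averaging error $m^{-1/2}$. We do not claim that the resulting exponent $1/6$ is sharp. Any error tending to zero would suffice, since the order $\varepsilon$ in Theorem 4.1 and the limit in Theorem 5.1 both come from the explicit sum $Y_n$.

The path space limits of [5, section 3] are bypassed here and are not reproved. Nor do we treat the extensions to unbounded signals and decreasing stepsizes outlined in [5, section 6].
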